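\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf The Validation Cost of One Lengthscale in Mesh-Free PDE Solvers: A Dichotomy Between Linear and Nonlinear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel mesh-free solvers for partial differential equations (PDEs) fit $M$ coefficients on training points and choose a few solver-design parameters on $N$ held-out points. The required $N$ is expected to reflect the number of design parameters rather than $M$. The available bound, however, contains the Lipschitz constant of the fitted response, which is not controlled. We ask how long the curve of residuals traced by one Gaussian lengthscale can be, and answer this question for Kansa discretizations of $-\Delta u+g(u)=f$ on the unit square. If $g$ is linear, the length is polynomial under a mild geometric condition, which holds with high probability for random training points. The validation remainder, normalized by the squared residual bound, is then $O(\log(MN)/N)$, however ill-conditioned the collocation matrix is. If $g$ is any smooth nonlinear function, there are nodes satisfying the same condition and a smooth branch of exact, nondegenerate collocation solutions whose length is exponential in $M$. On these nodes, every selection rule has a worst-case remainder of order at least $M/N$ when $N\ge M\log^3M$, both in the residual and in the solution error. Thus, up to logarithms, one lengthscale can require as many validation points as all $M$ coefficients, and this happens if and only if the PDE is nonlinear.
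\end{abstract}

\section{Introduction}

Kansa's method approximates a PDE solution by kernel translates and enforces the equation at scattered points \cite{kansa}. Its accuracy and conditioning are sensitive to the kernel lengthscale \cite{fornberg}, which is therefore often chosen from data \cite{rippa}. Recent bilevel methods make this choice by minimizing the residual at held-out points \cite{nelsen,song}. Song, Zeng, Zhang, and Zhang \cite{song} give a statistical reason for this design: the held-out points select only a few parameters, so fewer points should be needed than for fitting all the coefficients. This paper determines for which equations that reasoning is always valid, in the basic case of one shared Gaussian lengthscale.

\subsection{Problem Setting}

On $\Omega=(0,1)^2$, consider
\[
-\Delta u+g(u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $f\in C(\overline\Omega)$ and $g\in C^\infty(\mathbb R)$. Absorbing a constant into $f$, we assume $g(0)=0$. Example~A of \cite{song} has $g(u)=u^3$. For centers $c_1,\dots,c_M\in\overline\Omega$ and a lengthscale $\ell$, the trial function is
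\[
\widehat u(x;\bbeta,\omega):=\sum_{j=1}^M\beta_j e^{-\omega|x-c_j|^2},\qquad \omega:=\ell^{-2}.
\]
For nonempty sets $\mathcal C=(\mathcal C_I,\mathcal C_B)$ of interior and boundary points, put
\[
\mathcal E(\bbeta,\omega;\mathcal C):=\frac1{2|\mathcal C_I|}\sum_{x\in\mathcal C_I}\bigl|(-\Delta\widehat u+g(\widehat u)-f)(x)\bigr|^2+\frac1{2|\mathcal C_B|}\sum_{x\in\mathcal C_B}|\widehat u(x)|^2 .
\]
Fix a training set $\T$ of $N_\T$ points and a nonempty compact set $\W\subset(0,\omega_+]$. A \emph{response branch} is a continuous map $\bbeta^\star:\W\to\mathbb R^M$ such that $\bbeta^\star(\omega)$ is a stationary point of $\mathcal E(\cdot,\omega;\T)$ with nonsingular Hessian. We write $\widehat u_\omega:=\widehat u(\cdot;\bbeta^\star(\omega),\omega)$, with residuals
\[
r_I(\cdot;\omega):=-\Delta\widehat u_\omega+g(\widehat u_\omega)-f,\qquad r_B(\cdot;\omega):=\widehat u_\omega|_{\partial\Omega}.
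\]

After the branch is fixed, the validation set $\mathcal V$ is formed by drawing $N$ interior and $N$ boundary points independently from the uniform probability measures $\nu_I$ and $\nu_B$. The upper level minimizes $\Phi(\omega):=\mathcal E(\bbeta^\star(\omega),\omega;\mathcal V)$. The expectation of $2\Phi(\omega)$ and its minimum are
\[
R(\omega):=\int r_I(x;\omega)^2\,d\nu_I+\int r_B(x;\omega)^2\,d\nu_B,\qquad R_\star:=\min_{\W}R .
\]
Let $F:=\|f\|_\infty$, and let $B$, assumed positive, be the supremum of $|r_I|$ and $|r_B|$ along the branch. By the \emph{validation remainder} we mean the term that must be added to a constant multiple of $R_\star$ to bound $R$ at the selected parameter.

\subsection{Related Work and Motivations}

The closest work is \cite[Section~4.1]{song}. For $n_\omega$ design parameters and fixed confidence, it gives a remainder of order
\begin{equation}\label{eq:source}
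B^2\left(\frac{n_\omega\log(2+NL_\star\operatorname{diam}(\W)/B)}{N}\right)^{1/2},
\end{equation}
where $L_\star$ is the Lipschitz constant of the residual along the branch in the uniform norm. Joint fitting has the factor $M+n_\omega$ instead, so the bilevel bound is better provided the relevant Lipschitz constants are comparable. This proviso is substantial. The constant $L_\star$ involves the inverse lower-level Hessian, and Kansa matrices can be singular even for linear equations \cite{hon}.

In learning theory, a scalar parameter on which the loss oscillates a limited number of times has a sample cost logarithmic in that number \cite{balcan21}. Meyer and Musco \cite{meyer} show that tuning a lengthscale in one-dimensional kernel ridge regression multiplies the total sample size by a logarithmic factor. For piecewise polynomial lower-level objectives, the general bounds of \cite{le,nguyen} are linear in the lower-level dimension. Their lower bounds use objectives designed for the purpose, identify the training and validation losses, and treat each sample as a separate problem instance. Here the solver is prescribed, and there is only one training problem.

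It is also known that a single real number can encode arbitrary data through the logistic map \cite{piantadosi,boue}, that regularization paths can have exponentially many pieces \cite{mairal}, and that nonlinear lattice equations can exhibit spatial chaos \cite{chow}. These results suggest a mechanism by which validation could fail. They do not show that it occurs along one smooth branch of a collocation method, where every kernel interacts with every point.

Two questions therefore remain. First, can $L_\star$ be removed from \eqref{eq:source} without paying a factor $M$? Second, if it cannot, is this a weakness of the covering argument or a limitation of validation itself?

\subsection{Our Approach and Contributions}

Let $\Var_\W\phi$ be the supremum of $\sum_i|\phi(\omega_i)-\phi(\omega_{i-1})|$ over finite increasing sequences in $\W$. We study the normalized \emph{length} of the branch,
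\[
\Lambda:=\frac1B\left(\int\Var_\W r_I(x;\cdot)\,d\nu_I+\int\Var_\W r_B(x;\cdot)\,d\nu_B\right).
\]
It is the same whether the parameter is $\omega$, $\ell$, or $\log\ell$. Our contributions are the following.
\begin{enumerate}
\item For linear $g$, we bound $\Lambda$ by a polynomial in $M$, $\omega_+$, and the reciprocal of a geometric matching gap, apart from logarithmic terms (Theorem~\ref{thm:linear}). No Lipschitz constant or condition number appears. When these quantities are polynomial in $M$, the remainder is $O(B^2\log(MN)/N)$.
\item For every smooth nonlinear $g$, we construct branches with zero training residual, bounded coefficients, and exponential length (Theorem~\ref{thm:nonlinear}). The Laplacian of a Gaussian vanishes on the circle of radius $\ell$. A collocation point on this circle sees that Gaussian only through $g$, and we use this to make the collocation equations iterate a quadratic map.
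\item On these branches, no selection rule has a remainder of smaller order than $B^2\min\{M/N,\log^{-3}M\}$, and a corresponding bound holds for the $L^2$ solution error. For $N\ge M\log^3M$, this matches the general upper bound within a factor $\log N$.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:length} converts length bounds into validation bounds. Linear equations are treated in Section~\ref{sec:linear}. Section~\ref{sec:nonlinear} gives the nonlinear construction and the resulting dichotomy. Section~\ref{sec:conclusions} discusses the scope of the results and some open questions.

\section{Branch Length and Validation Sampling}\label{sec:length}

We first show that the remainder depends only logarithmically on $\Lambda$. The proof is a standard bracketing argument. In Sections~\ref{sec:length} and~\ref{sec:linear}, $C$ denotes an absolute constant unless stated otherwise.

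\begin{proposition}\label{prop:sampling}
Let $\Lambda<\infty$, $\zeta\in(0,1)$, and $t:=\log((2+N\Lambda)/\zeta)$. With probability at least $1-\zeta$, we have $R(\omega)\le4\Phi(\omega)+CB^2t/N$ for all $\omega\in\W$, and every $\widetilde\omega\in\W$ with $\Phi(\widetilde\omega)\le\min_\W\Phi+\varepsilon_{\rm out}$ satisfies
\begin{equation}\label{eq:oracle}
R(\widetilde\omega)\le4R_\star+4\varepsilon_{\rm out}+CB^2\frac tN .
\end{equation}
\end{proposition}

\begin{proof}
Pair the interior and boundary samples and set
\[
\psi_\omega(x,x'):=r_I(x;\omega)^2+r_B(x';\omega)^2\in[0,2B^2].
\]
Its mean is $R(\omega)$ and its empirical mean is $2\Phi(\omega)$. Let $V_\omega(x,x')$ be its variation in the parameter over $\W\cap(0,\omega]$. By continuity, all suprema and infima can be taken over countable sets and are measurable. The function $V_\omega$ is nondecreasing in $\omega$, and $\mathbb EV_\omega\le2B^2\Lambda$.

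Partition $\W$ into at most $1+N\Lambda$ cells according to the integer part of $N\,\mathbb EV_\omega/(2B^2)$. On a cell, let $\psi^-:=\inf\psi_\omega$. Then $0\le\psi_\omega-\psi^-\le\sup V-\inf V$, with all extrema taken over the cell. Monotone convergence gives
\begin{equation}\label{eq:cell}
\mathbb E(\psi_\omega-\psi^-)\le2B^2/N .
\end{equation}

A random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$ and $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$. Hence, for a fixed $\psi\in[0,2B^2]$ with empirical mean $\overline\psi$, each of the inequalities
\[
\mathbb E\psi\le2\overline\psi+4B^2t/N,\qquad \overline\psi\le2\mathbb E\psi+2B^2t/N
\]
fails with probability at most $e^{-t}$. Apply the first to every $\psi^-$ and the second to $\psi_\omega$ at a minimizer of $R$. Outside an event of probability $\zeta$,
\[
R(\omega)\le4\Phi(\omega)+(4t+2)B^2/N\quad(\omega\in\W),\qquad \min_\W\Phi\le R_\star+B^2t/N .
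\]
Both claims follow.
\end{proof}

\begin{remark}\label{rem:joint}
Suppose $\omega_+\ge1$ and $|\beta_j^\star|,|\widehat u_\omega|\le A$ along the branch. On the graph of the branch, the residual is then $C_{g,A}M\omega_+$-Lipschitz in $(\bbeta,\omega)$, with maximum norms on both sides. Cubes of side $B/(2C_{g,A}M\omega_+N)$ in $\mathbb R^{M+1}$ therefore also give cells satisfying \eqref{eq:cell}. Thus, for every $g$, \eqref{eq:oracle} holds with
\[
t=C'_{g,A}\,M\log(2+M\omega_+N/B)+\log(1/\zeta).
\]
This bound ignores the lower level and treats all $M$ coefficients as free.
\end{remark}

\section{Polynomial Length for Linear PDEs}\label{sec:linear}

For a linear equation, the residual is a ratio of two entire functions of $\omega$. We first show that its oscillation is controlled by a determinant at a single parameter value, which need not belong to $\W$. We then estimate this determinant at a very small lengthscale.

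\subsection{A Length Bound from One Determinant}

The next result applies to any linear PDE, domain, and trial family with entire dependence on a scalar parameter. Write the lower-level objective as $\frac12\|\mathbf A(\omega)\bbeta-\mathbf b(\omega)\|^2$. Write the residual at an interior or boundary point as $\mathbf a(x;\omega)^\top\bbeta-f(x)$, where $f$ includes the boundary data and $|f|\le F$. Put $Q:=\det(\mathbf A^\top\mathbf A)$, which is positive on $\W$.

\begin{proposition}\label{prop:jensen}
Suppose the entries of $\mathbf A$, $\mathbf b$, and $\mathbf a(x;\cdot)$ are entire and real on the real axis. Let $\W\subset[\omega_0-\varrho,\omega_0+\varrho]$ and $Q(\omega_0)>0$. On the circle $|\omega-\omega_0|=2\varrho$, suppose the entries of $\mathbf A^\top\mathbf A$ and of all $\mathbf a(x;\cdot)$ are bounded by $K\ge1$, and those of $\mathbf A^\top\mathbf b$ by $KF$. Then
\[
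\Lambda\le6\bigl[(M+1)\log((M+1)K)-\log Q(\omega_0)+\log(1+F/B)+1\bigr].
\]
\end{proposition}

\begin{proof}
Fix $x$. For real $\omega$ with $Q(\omega)>0$, let $r(\omega)$ be the residual of the least-squares solution at $x$. For $|y|\le B$, define the entire function
\[
P_y:=\det\begin{pmatrix}\mathbf A^\top\mathbf A&\mathbf A^\top\mathbf b\\ \mathbf a^\top&f(x)+y\end{pmatrix}.
\]
The Schur complement formula gives $P_y=Q\cdot(y-r)$ wherever $Q>0$. Let $n(y)$ count the zeros of $P_y$ in $|\omega-\omega_0|\le\varrho$. For $y\ne r(\omega_0)$, Jensen's formula yields
\[
n(y)\log2\le\log\frac{(M+1)!\,K^{M+1}(F+B)}{Q(\omega_0)\,|y-r(\omega_0)|}.
\]

Suppose $\omega_1<\omega_2$ lie in $\W$ and $y$ lies strictly between $r(\omega_1)$ and $r(\omega_2)$. Then $P_y$ has opposite signs at these points, so it vanishes in $(\omega_1,\omega_2)$. This remains true if $Q$ has zeros in between. Summing over an increasing sequence gives
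\[
\Var_\W r\le\int_{-B}^Bn(y)\,dy .
\]
Finally, $\int_{-B}^B\log(B/|y-y_0|)\,dy\le2B$ for every real $y_0$. Integrating in $x$, adding the two residual components, and using $4/\log2<6$ proves the claim.
\end{proof}

A ridge term can be included as the additional rows $\sqrt\lambda\,\mathbf I$, and then $Q\ge\lambda^M$. For instance, the remainder for tuning the scale of the sine features in \cite{song} at fixed $\lambda$ grows only doubly logarithmically in $1/\lambda$. The Kansa problem considered here has no ridge term and requires a different estimate of $Q$.

\subsection{Verification for Gaussian Kansa Solvers}

At small lengthscales, the collocation determinant is dominated by the cheapest matching of training points to centers. We require this matching to be unique.

\begin{assumption}[Matching gap]\label{ass:gap}
There are $\gamma\in(0,1]$ and distinct training points $x_1,\dots,x_M$ such that, for every permutation $\pi\ne\mathrm{id}$,
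\[
\sum_{i=1}^M|x_i-c_{\pi(i)}|^2\ge\sum_{i=1}^M|x_i-c_i|^2+\gamma .
\]
\end{assumption}

The assumption covers the usual choices of points. Part (ii) below is a geometric form of the isolation lemma \cite{mvv}.

\begin{proposition}\label{prop:gap}
Let the centers have pairwise distances at least $q\in(0,1]$.
\begin{enumerate}
\item[(i)] If every center is a training point, Assumption~\ref{ass:gap} holds with $\gamma=q^2$.
\item[(ii)] Suppose that among some $M$ training points at most one is fixed, and the others are independent and uniform on squares of side $a\le1$. Then Assumption~\ref{ass:gap} holds with $\gamma=\zeta qa/M^3$ with probability at least $1-\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) is immediate. For (ii), suppose a cheapest matching and another matching differ in cost by less than $\gamma$. They differ at two or more points, so they send some random point $x_i$ to different centers $c_j$ and $c_k$. Let $A_j$ be the least cost of matching the other points to the centers other than $c_j$, and define $A_k$ likewise. These numbers do not depend on $x_i$.

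Both $A_j+|x_i-c_j|^2$ and $A_k+|x_i-c_k|^2$ lie between the costs of the two matchings. Their difference is affine in $x_i$, with gradient of norm at least $2q$. Hence $x_i$ lies in a strip of width $\gamma/q$ determined by the other points, an event of probability at most $\sqrt2\gamma/(qa)$. A union bound over $i$ and $\{j,k\}$ gives failure probability at most $M^3\gamma/(qa)=\zeta$. Relabel the points according to the cheapest matching.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $g(u)=\kappa u$ with $\kappa\in\mathbb R$, and let Assumption~\ref{ass:gap} hold. Then
\[
\Lambda\le\overline\Lambda:=C\bigl[M\omega_++M^3\gamma^{-2}+M^2|\kappa|+M\log N_\T+\log(1+F/B)\bigr].
\]
Consequently, with probability at least $1-\zeta$, every $\varepsilon_{\rm out}$-minimizer $\widetilde\omega$ of $\Phi$ satisfies
\[
R(\widetilde\omega)\le4R_\star+4\varepsilon_{\rm out}+\frac{CB^2}{N}\log\frac{2+N\overline\Lambda}{\zeta}.
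\]
\end{theorem}

\begin{proof}
Before row weighting, the matrix entry for a point and a center at distance $d\le\sqrt2$ is $p(\omega)e^{-\omega d^2}$. Here $p=1$ at a boundary point, and $p=4\omega(1-\omega d^2)+\kappa$ at an interior point. Set
\[
T:=\omega_++100(M^2\gamma^{-2}+M|\kappa|),\qquad d_i:=|x_i-c_i| .
\]
If the set of $\omega\in[T,2T]$ with $|1-\omega d_i^2|<1/(16M)$ is nonempty, then $d_i^2\ge1/(4T)$, so this set has length at most $T/(2M)$. We can therefore choose $\omega_0\in[T,2T]$ outside all $M$ such sets. At $\omega_0$, the prefactor of each matched interior entry has modulus at least $T/(4M)-|\kappa|\ge1$. Every prefactor has modulus at most $13\omega_0^2$.

Since $M\le\omega_0$, we have
\[
\log\bigl(2M!\,(13\omega_0^2)^M\bigr)\le M\log(26\omega_0^3)\le10M\sqrt{\omega_0}\le\gamma\omega_0 .
\]
Expanding over permutations, the unweighted minor with rows $x_1,\dots,x_M$ thus has modulus at least
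\[
e^{-\omega_0\sum_id_i^2}\bigl(1-M!\,(13\omega_0^2)^Me^{-\gamma\omega_0}\bigr)\ge\tfrac12e^{-2M\omega_0}.
\]
The squared row weights are at least $1/N_\T$, so the Cauchy--Binet formula gives
\[
Q(\omega_0)\ge\tfrac14N_\T^{-M}e^{-4M\omega_0}.
\]

For complex $|\omega|\le3\omega_0$, every unweighted entry is bounded by $85\omega_0^2e^{6\omega_0}\le e^{11\omega_0}$, and the squared row weights sum to $2$. Proposition~\ref{prop:jensen} therefore applies with $\varrho=\omega_0$ and $K=2e^{22\omega_0}$, and gives the length bound. The second assertion follows from Proposition~\ref{prop:sampling}.
\end{proof}

Theorem~\ref{thm:linear} allows $\W$ to come arbitrarily close to the flat limit $\omega=0$ and to singular lengthscales. Poor conditioning may enlarge the residual bound $B$, but it has no further effect on the number of validation points required.

\section{Exponential Length and PDE Error Lower Bounds for Nonlinear PDEs}\label{sec:nonlinear}

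We now show that Theorem~\ref{thm:linear} fails for every nonlinear $g$. The centers will form a chain in which each coefficient determines the next through a quadratic map. Section~\ref{sec:path} lays out the chain, and Section~\ref{sec:recursion} analyzes the recursion. Section~\ref{sec:realization} realizes it by collocation, and Section~\ref{sec:lower} derives the lower bounds.

\subsection{A Lattice Path with Weak Feedback}\label{sec:path}

Perturbations grow exponentially along the chain, whereas Gaussian interactions decay exponentially in the squared distance. To keep the branch from folding back in $\omega$, we make squared distance dominate index distance. The following Hilbert curve with gaps achieves this while nearly filling a square. It is in the spirit of Whitney's arc \cite{whitney}.

\begin{proposition}\label{prop:path}
For every $n\ge2$, there are $z_0,\dots,z_n\in\mathbb Z^2$ in a square of side $C\sqrt n\log n$, with $C$ absolute, such that $|z_{k+1}-z_k|=1$ and
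\begin{equation}\label{eq:path}
|j-k|\le10\,|z_j-z_k|^2\qquad\text{for all }j,k .
\end{equation}
\end{proposition}

\begin{proof}
Put $a_i:=(i+2)2^{i-1}$. We construct lattice paths $P_i\subset[0,a_i]^2$ from $(0,0)$ to $(a_i,0)$ that have $(5\cdot4^i-3\cdot2^i)/2$ edges and satisfy \eqref{eq:path}. Let $P_0$ be one edge. Given $P_i$, write $a=a_i$ and $t=a+2^i$, so that $a_{i+1}=a+t$. The path $P_{i+1}$ joins
\[
(0,0),\ (0,a),\ (0,t),\ (a,t),\ (t,t),\ (a+t,t),\ (a+t,a),\ (a+t,0)
\]
by seven pieces. The odd-numbered pieces are congruent copies of $P_i$ in the four corner squares of side $a$. The other three are straight segments of length $2^i$.

Within one piece, \eqref{eq:path} is trivial or holds by induction. Suppose $z_j$ and $z_k$ lie on consecutive pieces meeting at $z$. The segment leaves the corner square perpendicularly to one of its sides, so $(z_j-z)\cdot(z_k-z)\le0$. Thus $|z_j-z_k|^2\ge|z_j-z|^2+|z_k-z|^2$, and we add the inequalities for the two pieces. In all other cases $|z_j-z_k|\ge2^i$, because $a\ge2^i$, while $|j-k|\le10\cdot4^i$.

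Finally, take the least $i$ with $4^i\ge n$ and keep the first $n$ edges of $P_i$.
\end{proof}

\subsection{Perturbed Quadratic Recursions}\label{sec:recursion}

Let $w=(w_0,\dots,w_{n+1})\in\mathcal K:=[-1.95,1.95]^{n+2}$ and $\theta\in\Theta:=[-\frac32,\frac32]$. For a smooth function $E(w,\theta)$, define
\[
\|E\|_k:=\sup_{\mathcal K\times\Theta}\Bigl(|E|+\sum_j8^{\,j-k}|\partial_{w_j}E|\Bigr).
\]
Fix $\eta\in(0,10^{-3}]$. We consider systems of the form
\begin{equation}\label{eq:system}
\begin{gathered}
w_0=E_0,\qquad w_1=\theta+E_1,\qquad w_{n+1}=E_{n+1},\\
w_{k+1}=w_k^2-1.9+E_{k+1}\quad(1\le k<n),
\end{gathered}
\qquad\text{with all }\|E_k\|_k\le\eta .
\end{equation}

We next describe the patterns that the solutions will approximate. On $I:=[-1.1,1.1]$, let
\[
S(z):=\sqrt{1.9-\sqrt{1.9+z}} .
\]
The maps $\pm S$ are inverse branches of the second iterate of $w\mapsto w^2-1.9$. On $I$, we have $0.167\le S^2\le1.01$ and $|S'|=(4S\sqrt{1.9+z})^{-1}\le3/4$. Hence $S$ has a fixed point $v_*\in[0.4,1.1]$.

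Let $J$ be the least integer with $2.2\,(3/4)^{J-1}\le\eta$, and let $m:=\lfloor n/(2J)\rfloor$. For $1\le i\le m$, \emph{block} $i$ consists of the indices $2J(i-1)<k\le2Ji$. Given $\sigma\in\{\pm1\}^m$, define
\[
v_k^\sigma:=\begin{cases}
S^{\,l}(\sigma_iv_*),&k=2Ji-1-2l,\quad 1\le i\le m,\quad 0\le l<J,\\
v_*,&k>2Jm\text{ odd},\\
(v_{k-1}^\sigma)^2-1.9,&k\ge2\text{ even},
\end{cases}
\]
where $S^{\,l}$ is the $l$th iterate. On block $i$, the sequence $v^\sigma$ depends only on $\sigma_i$. Beyond the blocks, it does not depend on $\sigma$.

\begin{proposition}\label{prop:recursion}
For every $\theta\in\Theta$, system \eqref{eq:system} has a unique solution $w(\theta)\in\mathcal K$. It is smooth in $\theta$, and the Jacobian of the system with respect to $w$ is nonsingular. Moreover, for every $\sigma\in\{\pm1\}^m$, there is $\theta_\sigma\in\Theta$ such that
\[
|w_k(\theta_\sigma)-v_k^\sigma|\le13\eta\qquad(1\le k\le n).
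\]
\end{proposition}

\begin{proof}
Since $|w^2-1.9|\le1.9025$ for $|w|\le1.95$, the right-hand side of \eqref{eq:system} maps $\mathcal K$ into its interior. In the norm $\max_k8^{-k}|w_k|$, its derivative has norm at most $3.9/8+\eta<1/2$. The contraction principle and the implicit-function theorem give the first assertions.

Fix $\sigma$, and define an exact orbit $v$ of $w\mapsto w^2-1.9$ as follows. Set $v_k:=v_*$ for odd $k>2Jm$. For smaller odd $k$, working backward, set $v_k:=\sigma_iS(v_{k+2})$ if $k=2Ji-1$, and $v_k:=S(v_{k+2})$ otherwise. For even $k$, set $v_k:=-\sqrt{1.9+v_{k+1}}$. Each $v_{2Ji+1}$ belongs to $S^{J-1}(I)$, so it is within $\eta$ of $v_*$. On block $i$, the sequences $v$ and $v^\sigma$ arise from $v_{2Ji+1}$ and $v_*$ through the same $1$-Lipschitz maps. Hence $|v_k-v_k^\sigma|\le\eta$ for all $k$.

Consider the box of pairs $(w,\theta)$ with $\theta\in\Theta$, $|w_0|,|w_{n+1}|\le\eta$, and, for $1\le k\le n$,
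\[
|w_k-v_k|\le12\eta\quad(k\text{ odd}),\qquad |w_k-v_k|\le8\eta\quad(k\text{ even}).
\]
It is contained in $\mathcal K\times\Theta$. On this box, define
\[
\begin{gathered}
\theta':=w_1-E_1,\qquad w_0':=E_0,\qquad w_n':=v_n,\qquad w_{n+1}':=E_{n+1},\\
w_k':=\operatorname{sgn}(v_k)\sqrt{1.9+w_{k+1}-E_{k+1}}\quad(1\le k<n).
\end{gathered}
\]
For odd $k<n$, we have $|(w_k')^2-v_k^2|\le9\eta$ and $v_k^2\ge0.167$. Thus $|w_k'|+|v_k|\ge0.8$ and $|w_k'-v_k|\le12\eta$. For even $k$ with $2\le k<n$, we have $|(w_k')^2-v_k^2|\le13\eta$ and $v_k^2\ge0.8$. Thus $|w_k'|+|v_k|\ge1.7$ and $|w_k'-v_k|\le8\eta$. In particular, all radicands are positive. Also, $|\theta'|\le1.1+13\eta<3/2$.

The map therefore sends the box into itself and has a fixed point by Brouwer's theorem. This point solves \eqref{eq:system}, so it lies on the branch $w(\theta)$ by uniqueness.
\end{proof}

\subsection{Realization by Gaussian Collocation}\label{sec:realization}

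Let $g$ be nonlinear. We first fix constants that depend only on $g$ and $\eta$. Choose $y_*$ with $g''(y_*)\ne0$. For $\alpha$ of the same sign as $g''(y_*)$, put
\[
b:=g'(y_*),\qquad p:=\tfrac12\alpha g''(y_*)>0,\qquad G(w):=\frac{g(y_*+\alpha w)-g(y_*)-b\alpha w}{p\alpha}.
\]
By Taylor's theorem, we can fix $\alpha$ so small that $|G(w)-w^2|+|G'(w)-2w|\le\eta/3$ on $[-2,2]$. Then set
\[
Y:=5(|y_*|+3|\alpha|)/\eta,\qquad \mu:=-p\alpha/Y .
\]

Let $M=n+2$ and $L^2\ge C_1M\log^3M$, where $C_1\ge1$ is a large absolute constant, and put $\varepsilon:=L^{-2}$. The symbols $O(\cdot)$ and $o(1)$ refer to $M\to\infty$. They are uniform in all other variables, with constants depending on $g$ and $\eta$. We use the coordinate $X=Lx\in(0,L)^2$, in which the differential operator is
\[
\mathcal L[U]:=-\varepsilon^{-1}\Delta_XU+g(U).
\]

\paragraph{Nodes.}
Let $s:=(1+\varepsilon b/4)^{1/2}$, let $h$ be the largest root of
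\begin{equation}\label{eq:h}
4(h^2-1)e^{1-h^2}=\varepsilon p,
\end{equation}
and put $D:=s+h$. Then $h^2\sim2\log L$. For large $M$, we have $L/\sqrt{\log L}\ge\sqrt{C_1M}\log M$. By Proposition~\ref{prop:path}, we can therefore place the centers
\[
c_k=c_0+D(z_k-z_0),\qquad 0\le k\le n,
\]
in $[L/4,3L/4]^2$. The last center is the corner $c_{n+1}=0$, which is also the boundary training point. The interior training points are any $x_{-1},x_0,\dots,x_{n-1}$ with
\begin{equation}\label{eq:points}
|x_{-1}-c_0|\le\varepsilon^2,\qquad |x_k-c_k-s(z_{k+1}-z_k)|\le\varepsilon^2\quad(0\le k<n).
\end{equation}

\paragraph{Data and unknowns.}
We prescribe the value $f_k$ of the forcing at $x_k$, where
\[
f_{-1}:=\frac{4eY}{\varepsilon},\qquad f_0:=g(Y)-bY-py_*,\qquad f_k:=g(y_*)-(b+p)y_*+1.9\,p\alpha\quad(1\le k<n).
\]
We parameterize the lengthscale by $\omega=L^2+\mu\theta/4$ and the coefficients by $\beta_k=e\,y_k$, with
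\[
y_0=Y+\sqrt\varepsilon\,w_0,\qquad y_k=y_*+\alpha w_k\quad(1\le k\le n),\qquad y_{n+1}=\sqrt\varepsilon\,w_{n+1}.
\]
The trial function becomes
\[
\widehat U(X)=\sum_{j=0}^{n+1}y_je^{1-\tau|X-c_j|^2},\qquad \tau:=1+\varepsilon\mu\theta/4 .
\]

\begin{proposition}\label{prop:realization}
For all sufficiently large $M$, the $M$ collocation equations, multiplied by nonzero constants, form a system of type \eqref{eq:system}.
\end{proposition}

\begin{proof}
At distance $d$ from $c_j$, the coefficient of $y_j$ in $-\varepsilon^{-1}\Delta\widehat U$ is
\[
H(d):=4\varepsilon^{-1}\tau(1-\tau d^2)e^{1-\tau d^2}.
\]
Fix $0\le k<n$ and evaluate at $x_k$. For $j=k$, we have $\tau d^2=1+\varepsilon(b+\mu\theta)/4+O(\varepsilon^2)$, so $H(d)=-(b+\mu\theta)+O(\varepsilon)$. For $j=k+1$, we have $\tau d^2=h^2+O(\varepsilon h^2)$, so $H(d)=-p+o(1)$ by \eqref{eq:h}.

For any other $j\le n$, put $z:=z_j-z_k$. These vectors are distinct and nonzero by \eqref{eq:path}. If $|z|=1$, then $z\cdot(z_{k+1}-z_k)\le0$. If $|z|^2\ge2$, then $d\ge D|z|-2$. In both cases, for large $M$,
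\begin{equation}\label{eq:distance}
\tfrac12D^2(|z|^2+1)-1\le d^2\le4D^2|z|^2 .
\end{equation}
Equation \eqref{eq:h} gives $\varepsilon^{-1}D^2e^{-\tau D^2}=O(e^{h^2-D^2})=O(e^{-h})$. Using \eqref{eq:path}, the sum over these $j$ satisfies
\begin{equation}\label{eq:tails}
\sum_j8^{|j-k|}\bigl|H(|x_k-c_j|)\bigr|\le O(e^{-h})\sum_{z\in\mathbb Z^2\setminus\{0\}}|z|^2\,8^{10|z|^2}e^{-D^2(|z|^2-1)/4}=o(1).
\end{equation}
The corner is at distance at least $L/4$. Its weighted contribution is $O(8^ML^4e^{-L^2/32})=o(1)$.

The same tail estimates apply to $\widehat U(x_k)$, in which $y_k$ and $y_{k+1}$ have coefficients $1+O(\varepsilon)$ and $O(\varepsilon)$. Hence $\|\widehat U(x_k)-y_k\|_{k+1}=o(1)$, and the chain rule gives $\|g(\widehat U(x_k))-g(y_k)\|_{k+1}=o(1)$. Altogether,
\[
\mathcal L[\widehat U](x_k)=g(y_k)-(b+\mu\theta)y_k-p\,y_{k+1}+o(1)\qquad\text{in }\|\cdot\|_{k+1}.
\]
Subtracting the data, we obtain in the same norm
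\[
\frac{\mathcal L[\widehat U](x_k)-f_k}{p\alpha}=
\begin{cases}
\theta-w_1+o(1),&k=0,\\
G(w_k)-1.9+\theta y_k/Y-w_{k+1}+o(1),&1\le k<n.
\end{cases}
\]
By the choices of $\alpha$ and $Y$, both $G(w_k)-w_k^2$ and $\theta y_k/Y$ have norm at most $\eta/3$ for $1\le k<n$. This gives the equations for $w_1,\dots,w_n$.

At $x_{-1}$, estimates \eqref{eq:distance} and \eqref{eq:tails} hold with $k=0$ for all $1\le j\le n$. Therefore
\[
\mathcal L[\widehat U](x_{-1})-f_{-1}=4e\,\varepsilon^{-1/2}w_0+O(1)\qquad\text{in }\|\cdot\|_0 .
\]
Multiplication by $\sqrt\varepsilon/(4e)$ gives the equation for $w_0$. Finally, the corner estimate gives $\widehat U(0)/(e\sqrt\varepsilon)=w_{n+1}+o(1)$ in $\|\cdot\|_{n+1}$.
\end{proof}

\subsection{Length and PDE Error Lower Bounds}\label{sec:lower}

A \emph{selection rule} is a measurable, possibly randomized, choice of $\widetilde\omega\in\W$ from the validation points and the values of $f$ at the training and validation points. Exact minimization of $\Phi$ and hypergradient methods are examples. We now construct PDE solutions near all $2^m$ patterns and apply the classical argument that unobserved bits cannot be predicted \cite{ehkv}.

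\begin{theorem}\label{thm:nonlinear}
Let $g$ be nonlinear and $\delta\in(0,1)$. There are $c,C,M_0>0$, depending only on $g$ and $\delta$, with the following property. For $M\ge M_0$ and $N\ge1$, put $\overline N:=\max\{N,M\log^3M\}$. Then there exist $M$ centers, $M$ training points, a compact interval $\W\subset(0,C\overline N]$, and a finite family of solutions $u_\sigma\in C_c^\infty(\Omega)$ with forcings $f_\sigma:=-\Delta u_\sigma+g(u_\sigma)$, such that the following hold.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:gap} holds with $\gamma\ge c\overline N^{-6}$. The forcings agree on the training set. Their common lower-level problem has a smooth response branch on $\W$ with zero training residual and positive-definite Hessian. Moreover, $|\beta_j^\star|,|\widehat u_\omega|,|u_\sigma|\le C$, $F\le C\overline N$, and $c\overline N\le B\le C\overline N$.
\item[(ii)] For each forcing, the branch contains at least $e^{cM}$ residuals with pairwise uniform distance at least $cB$, and $\Lambda\ge e^{cM}/\overline N$.
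\item[(iii)] For every selection rule, there is $\sigma$ such that, with forcing $f_\sigma$ and probability at least $1-3e^{-cM}$,
\begin{align}
R(\widetilde\omega)&\ge\delta^{-1}R_\star+cB^2M/\overline N,\label{eq:lowerR}\\
\|\widehat u_{\widetilde\omega}-u_\sigma\|_{L^2(\Omega)}^2&\ge\delta^{-1}\min_{\omega\in\W}\|\widehat u_\omega-u_\sigma\|_{L^2(\Omega)}^2+cM/\overline N.\label{eq:lowerU}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be the absolute constant in \eqref{eq:best} below. Since $J=O(\log(1/\eta))$, we can fix $\eta\le10^{-3}$ with
\begin{equation}\label{eq:eta}
A\eta\le\tfrac14,\qquad 384\,AJ\eta^2\le\delta .
\end{equation}
This fixes the constants of Section~\ref{sec:realization}. A radius $\rho\ge3$, depending only on $g$ and $\eta$, will be fixed in Step~3. Take
\[
L^2:=\max\{C_1,16\pi J\rho^2\}\,\overline N .
\]
For large $M$, we have $m\ge M/(4J)$ and $D>2\rho$.

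\emph{Step 1: the branch.}
Draw the interior training points uniformly from squares of side $\varepsilon^2$ about their nominal positions in \eqref{eq:points}. In the original coordinates, Proposition~\ref{prop:gap}(ii) applies with $a=L^{-5}$, $q=L^{-1}$, and $\zeta=1/2$. Since $M\le L^2$, we can fix a realization with $\gamma\ge L^{-12}/2$.

Let $\W$ be the image of $\Theta$. Propositions~\ref{prop:recursion} and~\ref{prop:realization} give a smooth branch with bounded coefficients and zero training residual. The weighted residual Jacobian $\mathbf J$ is nonsingular, so the Hessian $\mathbf J^\top\mathbf J$ is positive definite. Write $\omega_\sigma$ for the parameter corresponding to $\theta_\sigma$.

\emph{Step 2: the solutions.}
Let $\chi$ be a smooth cutoff equal to $1$ on $|X|\le\rho-1$ and supported in $|X|\le\rho$, with $C^2$ norm bounded by an absolute constant. Let $\xi$ be a fixed smooth function supported in $|X|\le1/4$, with $\xi(0)=0$ and $-\Delta\xi(0)=1$. Put $y_0^\sigma:=Y$ and $y_k^\sigma:=y_*+\alpha v_k^\sigma$ for $1\le k\le n$. Define
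\[
U_\sigma^0:=\sum_{k=0}^ny_k^\sigma\,\chi(X-c_k)\,e^{1-|X-c_k|^2},\qquad
U_\sigma:=U_\sigma^0+\varepsilon\sum_{k=-1}^{n-1}\lambda_k\,\xi(X-x_k),
\]
where $\lambda_k:=f_k-\mathcal L[U_\sigma^0](x_k)$. Then $\mathcal L[U_\sigma](x_k)=f_k$ for all $k$ and $\sigma$. We have $\lambda_k=O(1)$, because $|x_k-c_k|^2=1+O(\varepsilon)$ for $k\ge0$ and $\mathcal L[U_\sigma^0](x_{-1})=4eY/\varepsilon+O(1)$.

Set $u_\sigma(x):=U_\sigma(Lx)$. Let $\mathcal D_i$ be the union of the discs of radius $\rho$ about the centers in block $i$. On $\mathcal D_i$, both $U_\sigma$ and $\mathcal L[U_\sigma]$ depend only on $\sigma_i$. Outside $\bigcup_i\mathcal D_i$, they do not depend on $\sigma$.

The centers are $D$-separated, so for large $M$ the function
\[
\Gamma(X):=\sum_{k=0}^{n+1}e^{-|X-c_k|^2/2}
\]
satisfies $\Gamma\le2$ and $\int\Gamma\,dX\le2\pi M$. The functions $\widehat U$ and $U_\sigma$ and their Laplacians are $O(\Gamma)$. This gives $F,B\le C/\varepsilon$ and proves (i), except for the lower bound on $B$.

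\emph{Step 3: approximation at $\omega_\sigma$.}
With $r=|X-c_k|$, the $k$th term of $\widehat U-U_\sigma^0$ is
\[
y_k\bigl(e^{1-\tau r^2}-e^{1-r^2}\bigr)+(y_k-y_k^\sigma)e^{1-r^2}+y_k^\sigma\bigl(1-\chi(X-c_k)\bigr)e^{1-r^2}.
\]
At $\omega_\sigma$, Proposition~\ref{prop:recursion} gives $|y_k-y_k^\sigma|\le13|\alpha|\eta$ for $1\le k\le n$. Also, $y_0-Y$ and $y_{n+1}$ are $O(\sqrt\varepsilon)$, and $\tau-1$ and the terms containing $\xi$ are $O(\varepsilon)$. Consequently,
\[
|\widehat U-U_\sigma|+|\Delta(\widehat U-U_\sigma)|\le\bigl(A_0|\alpha|\eta+C'e^{-\rho^2/8}+o(1)\bigr)\Gamma,
\]
where $A_0$ is absolute and $C'$ depends only on $g$ and $\eta$. Fix $\rho$ so that the right-hand side is at most $2A_0|\alpha|\eta\,\Gamma$ for large $M$.

Now $g$ is Lipschitz on bounded sets, $dx=\varepsilon\,dX$, and the boundary residual is $O(1)$. Hence, for the forcing $f_\sigma$, large $M$, and an absolute constant $A$,
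\begin{equation}\label{eq:best}
\|r_I(\cdot;\omega_\sigma)\|_\infty\le\frac{A|\alpha|\eta}{\varepsilon},\qquad
R(\omega_\sigma)\le\frac{A\alpha^2\eta^2M}{\varepsilon},\qquad
\|\widehat u_{\omega_\sigma}-u_\sigma\|_{L^2(\Omega)}^2\le A\alpha^2\eta^2M\varepsilon .
\end{equation}

\emph{Step 4: separation.}
Let $\mathcal H_i$ be the disc of radius $1/2$ about $c_{2Ji-1}$. If $\sigma_i\ne\sigma_i'$, then on $\mathcal H_i$
\[
U_\sigma-U_{\sigma'}=\pm2\alpha v_*\,e^{1-|X-c_{2Ji-1}|^2}.
\]
Since $v_*\ge0.4$, for large $M$ this implies
\begin{equation}\label{eq:separation}
|U_\sigma-U_{\sigma'}|\ge|\alpha|,\qquad \varepsilon\,\bigl|\mathcal L[U_\sigma]-\mathcal L[U_{\sigma'}]\bigr|\ge|\alpha|\qquad\text{on }\mathcal H_i .
\end{equation}
The difference $r_I(\cdot;\omega_\sigma)-r_I(\cdot;\omega_{\sigma'})$ does not depend on the forcing. By \eqref{eq:eta}--\eqref{eq:separation}, its modulus is at least $|\alpha|/(2\varepsilon)$ on a set of $\nu_I$-measure $\pi\varepsilon/4$. Thus $B\ge|\alpha|/(4\varepsilon)$. Arranging the $2^m$ parameters $\omega_\sigma$ in increasing order gives
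\[
\Lambda\ge(2^m-1)\frac{\pi|\alpha|}{8B}.
\]
Since $B\le C/\varepsilon$, this completes (i) and proves (ii).

\emph{Step 5: unobserved blocks.}
Let $\sigma$ be uniform and independent of the validation points. The number $Z$ of validation points in $\bigcup_i\mathcal D_i$ is binomial, with mean at most $2\pi Jm\rho^2N/L^2\le m/8$. Therefore
\[
\mathbb P(Z\ge m/2)\le e^{(e-1)m/8-m/2}\le e^{-m/4}.
\]
Outside this event, at least $m/2$ of the sets $\mathcal D_i$ contain no validation point. Condition on the validation points, the internal randomness of the rule, and the signs of the observed blocks. This fixes $\widetilde\omega$, and hence the selected functions $\widehat U$ and $\mathcal L[\widehat U]$. The remaining signs are still independent and uniform.

By \eqref{eq:separation} and the triangle inequality, for each unobserved block at least one value of $\sigma_i$ gives
\[
\int_{\mathcal H_i}|\widehat U-U_\sigma|^2\,dX\ge\frac{\pi\alpha^2}{16}\ge\frac{\alpha^2}6 .
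\]
By Hoeffding's inequality, this occurs for at least $m/8$ blocks, except with probability $e^{-m/16}$. The same argument applies to $\varepsilon(\mathcal L[\widehat U]-\mathcal L[U_\sigma])$. Thus, with probability at least $1-3e^{-m/16}$,
\[
\|\widehat u_{\widetilde\omega}-u_\sigma\|_{L^2(\Omega)}^2\ge\frac{\alpha^2M\varepsilon}{192J},\qquad R(\widetilde\omega)\ge\frac{\alpha^2M}{192J\varepsilon}.
\]
By averaging, the same probability bound holds for some fixed $\sigma$. By \eqref{eq:eta} and \eqref{eq:best}, half of each right-hand side is at least $\delta^{-1}$ times the corresponding minimum over $\W$. The other halves give the remainders in \eqref{eq:lowerR} and \eqref{eq:lowerU}, because $B\le C/\varepsilon$ and $\varepsilon\overline N$ is constant.
\end{proof}

For $N\ge M\log^3M$, Remark~\ref{rem:joint} shows that minimizing $\Phi$ on these instances has remainder $O(B^2M\log N/N)$. Thus \eqref{eq:lowerR} is sharp up to a factor $\log N$. The validation loss does not reveal the failure, since $\mathbb E[2\min_\W\Phi]\le R_\star$.

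\begin{remark}
The theorem applies to $g(u)=u^3$ and to every positive multiple of it, however small. In these cases $u_\sigma$ is the unique PDE solution. The branch consists of global lower-level minimizers, and the Gauss--Newton matrix equals the exact Hessian along it. There is no conflict with the bounds proved in \cite{song}. Rather, (ii) forces $L_\star\operatorname{diam}(\W)\ge cB(e^{cM}-1)$, so the logarithm in \eqref{eq:source} restores the factor $M$ that the bilevel formulation appeared to remove.
\end{remark}

We can now state the dichotomy. Call a sequence of instances with $M\to\infty$ \emph{polynomial} if Assumption~\ref{ass:gap} holds and $N$, $N_\T$, $\omega_+$, $1/\gamma$, and $F/B$ are bounded by a power of $M$.

\begin{corollary}
For $g\in C^\infty(\mathbb R)$ with $g(0)=0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The function $g$ is linear.
\item[(b)] Along every polynomial sequence, $\Lambda$ is bounded by a power of $M$.
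\item[(c)] Along every polynomial sequence, all minimizers $\widetilde\omega$ of $\Phi$ satisfy $R(\widetilde\omega)\le4R_\star+O(B^2\log M/N)$ with probability tending to one.
\item[(d)] Statement (c) holds with the remainder $o(B^2M/N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:linear} gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:sampling} with $\zeta=1/M$ gives (b)$\Rightarrow$(c). Clearly (c)$\Rightarrow$(d). If $g$ is nonlinear, apply Theorem~\ref{thm:nonlinear} with $\delta=1/4$ and $N=\lceil M\log^3M\rceil$ to the rule that selects the smallest minimizer of $\Phi$. The resulting sequence is polynomial and violates (d).
\end{proof}

\section{Conclusions and Perspectives}\label{sec:conclusions}

We have determined, up to logarithmic factors, the worst-case validation cost of a shared Gaussian lengthscale for semilinear elliptic equations on the square. For linear equations, the statistical advantage of the bilevel formulation holds without any assumption on conditioning. For every nonlinear equation, one lengthscale can steer an exact collocation solution through exponentially many patterns, and no selection rule retains that advantage. No smooth nonlinearity has an intermediate worst case. Several questions remain open.
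\begin{itemize}
\item The nonlinear lower bound uses designed forcings and a designed square collocation system. It does not show that the phenomenon is typical. Whether oversampled, uniformly random training points give short nonlinear branches is not settled here.
\item The factor $\log^3M$ comes from the gaps in the lattice path and the spacing of the centers. We do not know whether it can be removed, or whether the logarithm in the linear remainder is necessary.
\item Our length argument uses the ordering of a scalar parameter. A counterpart of Theorem~\ref{thm:linear} for center-dependent lengthscales would require a different argument.
\end{itemize}

\end{document}
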